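# A Short Proof of the PAC-Bayesian Bound for Multi-class Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the multi-class PAC-Bayes theorem of Benabbou and Lang, with the same constant and for all posteriors simultaneously. Each error category receives one weight, the ratio of its empirical to its true frequency under the Gibbs classifier. With these weights, the divergence to be bounded is exactly the posterior average of a linear function of the error counts. Neither the joint convexity of relative entropy nor the formula for multinomial probabilities is then needed: Markov's inequality and $\ln x\le x-1$ suffice. We also deduce the bound on the Gibbs risk and show how to estimate it.

## 1 Introduction

PAC-Bayes bounds go back to McAllester (1998). Their relative-entropy form for binary losses is due to Langford and Seeger (2001) and Seeger (2002), and it has been sharpened or streamlined several times (Maurer, 2004; Langford, 2005; Banerjee, 2006; Germain et al., 2009; Bégin et al., 2016). Seeger (2003) considered a multi-class extension. Benabbou and Lang (2017) stated the theorem studied here, which controls the frequencies of all error costs at once. Adams et al. (2024) proved a version with a smaller constant.

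The shortest earlier proof that we know is the standard one, found in vector form in Adams et al. (2024), with their treatment of soft classifiers removed. It passes through the divergence between the empirical and true error frequencies *of each individual classifier*. Joint convexity relates that quantity to the Gibbs divergence. A multinomial computation, the method of types, relates it to a probability. A change of measure and Markov's inequality finish the argument. Benabbou and Lang use the same intermediate quantity, with Stirling's approximation for the multinomial step.

Our proof never forms this quantity. As a result, (*i*) the Gibbs divergence is obtained by linearity of expectation, (*ii*) the method of types gives way to the fact that a sum of nonnegative terms is at least any one of them, and (*iii*) the theorem follows by averaging a single pointwise inequality.

The ingredients are classical. Lemma 1 is the counting argument of Langford (2005), also used by Benabbou and Lang, and we reprove it. Lemma 2 is the generating-function estimate behind the method of Chernoff (1952). Our weights are the optimizer in the variational formula for relative entropy, although we do not need that formula. Closest in spirit is the work of Catoni (2007; 2015) on binary losses, which uses a family of exponential weightings whose optimization yields the binary divergence (see also Germain et al., 2009, Proposition 2.1; Foong et al., 2021; Hellström and Guedj, 2024). Our contribution is the shortcut obtained by giving all classifiers the same weights, chosen after the sample and the posterior.

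Let $\tilde z=(\tilde z_1,\dots,\tilde z_n)$ be an i.i.d. sample of examples from $\mathrm X\times\mathrm Y$. A classifier is a map $h:\mathrm X\to\mathrm C$, where the set $\mathrm C\supseteq\mathrm Y$ of predictions may include a refusal to classify. The loss $\mathrm Q:\mathrm C\times\mathrm Y\to[0,1]$ need not be symmetric, and takes the values $0=q_1<\dots<q_s=1$. For $z=(x,y)$, the *category* $c(h,z)$ is the index $i$ with $\mathrm Q(h(x),y)=q_i$. The set $H$ of classifiers is an arbitrary measurable space, and $c$ is assumed jointly measurable.

The probability and the count of category $i$ are

$$p_i(h)=\Pr\{c(h,\tilde z_1)=i\},\qquad \tilde K_i(h)=\#\{j: c(h,\tilde z_j)=i\}.$$

The vector $\tilde K(h)$ belongs to $K=\{k\in\mathbb Z_+^s:\sum_i k_i=n\}$, a set of cardinality

$$N=\frac{(n+s-1)!}{(s-1)!\,n!}.$$

Section 2 proves the theorem and the resulting risk bound. Section 3, which is not needed for the proof, deals with estimating that bound.

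## 2 The PAC-Bayes Bound for Multi-class Learning

For each input, the Gibbs classifier with posterior $\rho$ draws $h\sim\rho$ and predicts with $h$. Its true and empirical category frequencies are the probability vectors

$$\bar p(\rho)=E_{h\sim\rho}\,p(h),\qquad \tilde\kappa(\rho)=\tfrac1n E_{h\sim\rho}\,\tilde K(h),$$

and its risk is $R(\rho)=q^T\bar p(\rho)$.

We write $kl(b\|a)=\sum_{i:\,b_i>0}b_i\ln(b_i/a_i)$. For a prior $\pi$, we set $KL(\rho\|\pi)=E_{h\sim\rho}\ln\frac{d\rho}{d\pi}(h)$ if $\rho\ll\pi$, and $+\infty$ otherwise. Finally, let

$$B(k,h)=\Pr\{\tilde K(h)=k\},\qquad \tilde B(h)=B(\tilde K(h),h).$$

Thus $\tilde B(h)$ is the probability of the counts actually observed. We use the conventions $1/0=\infty$ and $0^0=1$.

**Lemma 1:** *For every prior $\pi$ on $H$ and every $\delta\in(0,1]$,*

$$\Pr\Big(E_{h\sim\pi}\frac1{\tilde B(h)}\le\frac N\delta\Big)\ge1-\delta. \tag{1}$$

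***Proof:*** For fixed $h$, each $k$ with $B(k,h)>0$ contributes exactly $1$ to $E_{\tilde z}[1/\tilde B(h)]$, so this expectation is at most $N$. Average over $h\sim\pi$, exchange the two expectations (the integrand is nonnegative), and apply Markov's inequality. ∎

**Lemma 2:** *For every $h\in H$, $k\in K$ and $w\in[0,\infty)^s$,*

$$B(k,h)\prod_{i}w_i^{k_i}\le\big(w^Tp(h)\big)^n. \tag{2}$$

***Proof:*** The left side is nonnegative. Its sum over $k\in K$ is $E_{\tilde z}\prod_{j=1}^n w_{c(h,\tilde z_j)}$, which equals the right side by independence. ∎

Inequality (2) is deterministic, so we may apply it with weights that depend on the sample and on the posterior.

**Theorem 1 (Benabbou and Lang, 2017):** *For every set $H$ of classifiers, every prior $\pi$ and every $\delta\in[0,1]$,*

$$\Pr\left(\forall\rho:\ kl\big(\tilde\kappa(\rho)\,\|\,\bar p(\rho)\big)\le\frac{KL(\rho\|\pi)+\ln\Big(\frac1\delta\,\frac{(n+s-1)!}{(s-1)!\,n!}\Big)}{n}\right)\ge1-\delta. \tag{3}$$

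***Proof:*** The bound is trivial if $\delta=0$ or $KL(\rho\|\pi)=\infty$. Put $M=N/\delta$, fix a sample in the event (1), and take any $\rho$ with $KL(\rho\|\pi)<\infty$. Write $f=d\rho/d\pi$, $\kappa=\tilde\kappa(\rho)$ and $\bar p=\bar p(\rho)$. All statements about $h$ below hold for $\rho$-almost every $h$.

We first dispose of zeros. We have $f(h)>0$, and $\tilde B(h)>0$ by the choice of sample. If $\bar p_i=0$, then $p_i(h)=0$, so $\tilde B(h)>0$ forces $\tilde K_i(h)=0$, and hence $\kappa_i=0$. Any category with $\kappa_i=0$ has $\tilde K_i(h)=0$. We give it weight $0$ and omit it from sums and products.

Give every other category the weight $w_i=\kappa_i/\bar p_i$. By linearity,

$$E_{h\sim\rho}\sum_i\tilde K_i(h)\ln w_i=n\,kl(\kappa\|\bar p),\qquad E_{h\sim\rho}\,w^Tp(h)=1. \tag{4}$$

Lemma 2 at $k=\tilde K(h)$, divided by $Mf(h)\tilde B(h)$, reads

$$\frac{\prod_i w_i^{\tilde K_i(h)}}{Mf(h)}\le\big(w^Tp(h)\big)^n\cdot\frac1{Mf(h)\tilde B(h)}.$$

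The left side is positive. Take logarithms, and apply $\ln x\le x-1$ to each factor on the right:

$$\sum_i\tilde K_i(h)\ln w_i-\ln f(h)-\ln M\ \le\ n\big(w^Tp(h)-1\big)+\Big(\frac1{Mf(h)\tilde B(h)}-1\Big). \tag{5}$$

Now average over $h\sim\rho$. By (4), and because $E_\rho[1/(f\tilde B)]\le E_\pi[1/\tilde B]\le M$, we get

$$n\,kl(\kappa\|\bar p)-KL(\rho\|\pi)-\ln M\le0.\qquad∎$$

The last bracket of (5) plays the role of the usual change of measure. The first bracket averages to zero because the weights do not depend on $h$. The standard proof introduces the entropy terms $\tilde K_i(h)\ln\tilde K_i(h)$ through joint convexity, and then absorbs them with the multinomial coefficient. Here those terms never arise, which is why both steps disappear.

To pass to the risk, let $U_s$ be the set of probability vectors in $\mathbb R^s$, and define

$$\varepsilon(\rho)=KL(\rho\|\pi)+\ln\frac N\delta,\qquad \tilde r(\rho)=\sup\big\{q^Tx:\ x\in U_s,\ n\,kl(\tilde\kappa(\rho)\|x)\le\varepsilon(\rho)\big\}. \tag{6}$$

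**Theorem 2 (Benabbou and Lang, 2017):** *Under the same assumptions,*

$$\Pr\big(\forall\rho:\ R(\rho)\le\tilde r(\rho)\big)\ge1-\delta.$$

***Proof:*** On the event (3), the vector $x=\bar p(\rho)$ is feasible in (6) for every $\rho$, and its objective value is $R(\rho)$. ∎

The next two remarks show that the shorter argument gives up neither sharpness nor generality.

**Remark 1:** The same proof gives the smaller constant of Adams et al. (2024). Let

$$m(k)=\max_{x\in U_s}\ n!\prod_i\frac{x_i^{k_i}}{k_i!}.$$

The maximum is attained at $x=k/n$, since $\sum_{k_i>0}k_i\ln(nx_i/k_i)\le\sum_{k_i>0}(nx_i-k_i)\le0$. When $w^Tp(h)>0$, the left side of (2) divided by the right side is the multinomial probability of $k$ with parameters $w_ip_i(h)/w^Tp(h)$, so it is at most $m(k)$. When $w^Tp(h)=0$, both sides vanish. Hence Lemma 2 holds with $B(k,h)/m(k)$ in place of $B(k,h)$. So does Lemma 1, once $N$ is replaced by

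$$\sum_{k\in K}m(k)=\frac{n!}{n^n}\sum_{k\in K}\prod_i\frac{k_i^{k_i}}{k_i!}.$$

The proof of Theorem 1 is unchanged.

**Remark 2:** The counts need not be multinomial. Suppose the examples are independent but not identically distributed. Let $p^{(j)}(h)$ be the law of $c(h,\tilde z_j)$, and put $p(h)=\frac1n\sum_jp^{(j)}(h)$. The sum in the proof of Lemma 2 becomes $\prod_jw^Tp^{(j)}(h)$, which is at most $(w^Tp(h))^n$ by the inequality of arithmetic and geometric means. Theorems 1 and 2 follow with no other change.

## 3 Estimation of the Multi-class Bound

Benabbou and Lang evaluate (6) as a convex program in $s$ variables. Weighting the categories also gives an explicit upper estimate.

Fix $\rho$ with $\varepsilon(\rho)<\infty$, write $\kappa=\tilde\kappa(\rho)$, and take the weights $\mu-q_i$ for some $\mu>1$. For any $x$ feasible in (6), the weighted inequality of arithmetic and geometric means gives

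$$\mu-q^Tx\ \ge\sum_{i:\,\kappa_i>0}\kappa_i\,\frac{(\mu-q_i)x_i}{\kappa_i}\ \ge\ e^{-kl(\kappa\|x)}\prod_i(\mu-q_i)^{\kappa_i}.$$

Since $kl(\kappa\|x)\le\varepsilon(\rho)/n$, it follows that

$$\tilde r(\rho)\le\inf_{\mu>1}\Big\{\mu-e^{-\varepsilon(\rho)/n}\prod_i(\mu-q_i)^{\kappa_i}\Big\}. \tag{7}$$

The right side is the dual expression known from distributionally robust optimization (Van Parys et al., 2021). Adams et al. (2024) give a related scalar reduction. A weighted geometric mean of positive affine functions is concave, so (7) is a convex minimization in one variable. On the event (3), every $\mu>1$ gives a valid bound on $R(\rho)$, so the minimization need not be exact.

## References

[1] R. Adams, J. Shawe-Taylor, and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. In NeurIPS, 2024. arXiv:2202.05560.

[2] A. Banerjee. On Bayesian bounds. In ICML, 2006.

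[3] L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In AISTATS, 2016.

[4] L. Benabbou and P. Lang. PAC-Bayesian generalization bound for multi-class learning. NIPS, 2017.

[5] O. Catoni. PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning. IMS Lecture Notes–Monograph Series 56, 2007.

[6] O. Catoni. PAC-Bayes bounds for supervised classification. In Measures of Complexity, pages 287–302. Springer, 2015.

[7] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics, 23:493–507, 1952.

[8] A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In NeurIPS, 2021. arXiv:2106.03542.

[9] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. In ICML, pages 353–360, 2009.

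[10] F. Hellström and B. Guedj. Comparing comparators in generalization bounds. In AISTATS, 2024. arXiv:2310.10534.

[11] J. Langford. Tutorial on practical prediction theory for classification. Journal of Machine Learning Research, 6:273–306, 2005.

[12] J. Langford and M. Seeger. Bounds for averaging classifiers. Technical report, Carnegie Mellon University, 2001.

[13] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[14] D. A. McAllester. Some PAC-Bayesian theorems. In COLT, 1998.

[15] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. Journal of Machine Learning Research, 3:233–269, 2002.

[16] M. Seeger. Bayesian Gaussian Process Models: PAC-Bayesian Generalisation Error Bounds and Sparse Approximations. PhD thesis, University of Edinburgh, 2003.

[17] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. Management Science, 67(6), 2021.
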